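# On the value of samples to accelerated methods with exact gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** The accelerated method of Zha, Zhang, and Cheng for least-square regression uses one observation and one exact population gradient in each step. We ask what the observations are worth to a method that has such gradients. Suppose that $n$ observations and $s$ exact gradients are available, and that the covariates and the minimizer lie in the unit ball. We prove that the minimax excess risk equals $(1+o(1))\log n/(8ns^2)$ when $\log n\ll s\le n^{o(1)}$. Its order is $1/(ns)$ for $2\lceil\log_2\log_2 n\rceil\le s\le\log n$, $\log n/(ns^2)$ for $\log n\le s\le n^{1/4}$, and $1/s^3$ for $s\ge n$. For $n^{1/4}<s<n$ we determine it within a factor $\log n$. For general smooth convex losses, the order is $1/(s(n+s))$ throughout these ranges. The lower bounds hold for all randomized algorithms, even with noiseless data.

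**Keywords:** least-square regression, accelerated gradient, statistical preconditioning, minimax convergence rate

**MSC 2020:** 68Q25, 90C25, 62C20

## 1 Introduction

A learning algorithm can obtain information about its objective from individual observations or from gradients of the whole objective. Observations lead to stochastic approximation, which goes back to Robbins and Monro [1] and was analyzed for least-square regression without strong convexity by Bach and Moulines [2]. Exact gradients lead to Nesterov's accelerated method [3]. For quadratics with unit smoothness and a minimizer in the unit ball, the best error of a deterministic method after $s$ gradients is $(1+o(1))/(8s^2)$; see Nemirovsky [4].

Several methods use both sources. Mahdavi and Jin [5] obtained the rate $O(1/n)$ from $n$ sampled losses and $O(\log n)$ exact gradients. Variance reduction [6] and its accelerated forms [7,8] improve on this. In statistical preconditioning [9,10], a local sample supplies a preconditioner and each round of communication supplies an exact gradient.

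Zha, Zhang, and Cheng [11] proposed an accelerated scheme for least-square regression under the moment condition $\mathbb E\|x\|^2\le M$. They state the rate $O(1/n)$ and describe it as optimal. Their updates (2) and (3) contain the population gradient, so $n$ steps consume $n$ exact gradients as well as $n$ observations. This suggests a question: *how much can the observations add to what the exact gradients already achieve?*

We answer by comparing the minimax excess risk with

$$
\Psi(n,s)=\min\left\{\frac1{ns},\ \frac{\log n}{ns^2},\ \frac1{s^3}\right\}.
$$

After a start-up of $O(\log\log n)$ gradients, which noiseless data do not need, the risk has order $\Psi(n,s)$ for $s\le n^{1/4}$ and for $s\ge n$. For $\log n\ll s\le n^{o(1)}$ we also find the constant: the observations multiply the classical value $1/(8s^2)$ by $(1+o(1))(\log n)/n$. At the budget $s=n$ of [11], the optimal order is $n^{-3}$, and it is attained without using any observation.

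The lower bound rests on the following mechanism. A direction of curvature $t/n$ can escape all $n$ observations with probability about $e^{-t}$. For $t\le T$, this damping can be absorbed by a polynomial factor of degree $\lceil T/2\rceil$. On suitable problems, the whole sample is therefore worth no more than about $T/2$ additional gradients.

Section 2 defines the model and proves the upper bounds. Section 3 proves the lower bounds and the main result, Corollary 1. Section 4 relates them to earlier work, and Section 5 concludes.

## 2 Accelerated algorithms for least-square regression

We work under the following assumptions.

(a) The observations are independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$. The dimension is arbitrary, and $H=\mathbb E xx^T$ may be singular.

(b) $\|x\|\le1$ almost surely.

(c) The function $f(\theta)=\frac12\mathbb E[\langle\theta,x\rangle^2-2y\langle\theta,x\rangle]$ has a global minimizer $\theta^*$ in the unit ball $\mathcal B$. The residual $\xi=(y-\langle\theta^*,x\rangle)x$ satisfies $\mathbb E\|\xi\|^2\le\sigma^2$, where $0\le\sigma\le1$.

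Corollary 2 treats the weaker moment condition of [11] in place of (b). We also consider a larger class of problems.

(B) Each observation is a random convex function $\ell$ on $\mathbb R^d$ with a $1$-Lipschitz gradient. The function $f=\mathbb E\ell$ has a global minimizer $\theta^*\in\mathcal B$, and $\mathbb E\|\nabla\ell(\theta^*)\|^2\le\sigma^2$.

An *$(n,s)$-algorithm* sees $n$ independent observations in full, evaluates $\nabla f$ at $s$ adaptively chosen points of $\mathbb R^d$, and returns $\hat\theta\in\mathbb R^d$. It may be any measurable randomized procedure defined on all inputs. Write $\mathcal E(\theta)=f(\theta)-f(\theta^*)$ and

$$
R_\sigma(n,s)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{(a)–(c)}}\mathbb E\,\mathcal E(\hat\theta).
$$

Define $S_\sigma(n,s)$ in the same way for the class (B). Then $R_\sigma\le S_\sigma$, and both are nondecreasing in $\sigma$. The constants $c,C>0$, and those implicit in $\asymp$, are universal. The upper bounds use the condition

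$$
n\ge4,\quad s\ge1,\quad\text{and either }\sigma=0\text{ or }s\ge2\lceil\log_2\log_2n\rceil. \tag{1}
$$

The first algorithm is a form of accelerated variance reduction [7,8]. Lemmas 1 and 2 adapt the analysis of [8] to our setting. One epoch starts from $\theta^{ag},\theta_0\in\mathcal B$, has parameters $\alpha\in(0,1)$ and $\lambda>0$, and uses $N$ fresh losses.

(i) Evaluate $\nabla f(\theta^{ag})$.

(ii) For $k=1,\dots,N$, with $\Pi$ denoting Euclidean projection, set

$$
\begin{aligned}
\theta_k^{md}&=(1-\alpha)\theta^{ag}+\alpha\theta_{k-1},\\
g_k&=\nabla\ell_k(\theta_k^{md})-\nabla\ell_k(\theta^{ag})+\nabla f(\theta^{ag}),\\
\theta_k&=\Pi_{\mathcal B}(\theta_{k-1}-\lambda g_k).
\end{aligned}
$$

(iii) Pass $\theta_+^{ag}=(1-\alpha)\theta^{ag}+\frac\alpha N\sum_{k=1}^N\theta_k$ and $\theta_N$ to the next epoch.

**Lemma 1.** *Assume* (B) *and $2\alpha\lambda\le1-\alpha$. With $r_k=\|\theta_k-\theta^*\|^2\le4$,*

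$$
\mathbb E\,\mathcal E(\theta_+^{ag})\le(1-\alpha)\mathbb E\,\mathcal E(\theta^{ag})+\frac{\alpha}{2\lambda N}\mathbb E(r_0-r_N).
$$

**Proof.** Put $w=\theta_k^{md}$, $\Delta=\theta_k-\theta_{k-1}$, $\delta=g_k-\nabla f(w)$, and

$$
G=f(\theta^{ag})-f(w)-\langle\nabla f(w),\theta^{ag}-w\rangle\ge0.
$$

The projection step gives $2\lambda\langle g_k,\theta_k-\theta^*\rangle\le r_{k-1}-r_k-\|\Delta\|^2$. By smoothness,

$$
\begin{aligned}
f(w+\alpha\Delta)\le{}& f(w)+\alpha\langle g_k,\theta^*-\theta_{k-1}\rangle+\frac{\alpha}{2\lambda}(r_{k-1}-r_k)\\
&-\alpha\langle\delta,\Delta\rangle-\frac{\alpha(1-\alpha\lambda)}{2\lambda}\|\Delta\|^2 .
\end{aligned}
$$

The second line is at most $\alpha\lambda\|\delta\|^2$, because $\alpha\lambda\le1/2$. Given the past, $\mathbb E\delta=0$, and convexity and smoothness of $\ell_k$ give

$$
\mathbb E\|\delta\|^2\le\mathbb E\|\nabla\ell_k(w)-\nabla\ell_k(\theta^{ag})\|^2\le2G.
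$$

Convexity also gives

$$
f(w)+\alpha\langle\nabla f(w),\theta^*-\theta_{k-1}\rangle\le\alpha f(\theta^*)+(1-\alpha)\big(f(\theta^{ag})-G\big).
$$

The total coefficient of $G$ is nonpositive. Since $w+\alpha\Delta=(1-\alpha)\theta^{ag}+\alpha\theta_k$, averaging over $k$ and applying Jensen's inequality proves the lemma. □

**Lemma 2.** *Assume* (B). *From $N\ge2$ observations and at most $q=\lceil\log_2\log_2N\rceil$ gradients, one can compute $a\in\mathcal B$ with $\mathbb E\,\mathcal E(a)\le200/N$. If $\sigma=0$, no gradient is needed.*

**Proof.** We have $\mathbb E\|\nabla\ell(\theta)\|^2\le4\mathcal E(\theta)+2\sigma^2$. A projected stochastic gradient step of size $\lambda\le1/4$ therefore reduces the expected squared distance to $\theta^*$ by at least $\lambda\mathcal E(\theta)-2\lambda^2\sigma^2$. The average of $m$ iterates started at zero has expected excess risk at most $1/(\lambda m)+2\lambda\sigma^2$. For $\sigma=0$, take $\lambda=1/4$ and $m=N$. In general, $\lambda=1/(4\sqrt m)$ gives the bound $5/\sqrt m$.

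If $N<16$, take $a=0$. Otherwise put $N_j=\lfloor N2^{j-q-1}\rfloor\ge N2^{j-q-2}$ for $0\le j\le q$, so that $\sum_jN_j\le N$. Use $N_0$ observations as above. Then run epochs $j=1,\dots,q$ of length $N_j$, with

$$
1-\alpha_j=\tfrac14N^{-2^{-j-1}},\qquad 2\alpha_j\lambda_j=1-\alpha_j.
$$

By Lemma 1, the expected excess risks satisfy

$$
h_j\le(1-\alpha_j)h_{j-1}+\frac4{(1-\alpha_j)N_j}.
$$

Induction gives $h_j\le128\cdot2^{q-j}N^{-1+2^{-j-1}}$. Finally, $N^{2^{-q-1}}\le\sqrt2$. □

The second algorithm is the preconditioned conjugate gradient method, which we use only for least-square regression. For $B\succ0$ and a starting point $\theta_0$, let

$$
\mathcal K_j=\operatorname{span}\{(B^{-1}H)^iB^{-1}\nabla f(\theta_0):0\le i<j\}.
$$

Since $Hv=\nabla f(\theta_0+v)-\nabla f(\theta_0)$, we can minimize $f$ on $\theta_0+\mathcal K_j$ with $j+1$ gradients. This affine space contains $\theta^*+p(B^{-1}H)(\theta_0-\theta^*)$ for every polynomial $p$ with $\deg p\le j$ and $p(0)=1$. Writing $\|v\|_B^2=v^TBv$, we obtain

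$$
\min_{\theta_0+\mathcal K_j}\mathcal E\le\frac12\|\theta_0-\theta^*\|_B^2\max_{t\in\operatorname{spec}(B^{-1}H)}t\,p(t)^2. \tag{2}
$$

We use the classical polynomial $p_j$ of degree $j$ defined by

$$
p_j(\sin^2\varphi)=\frac{\sin((2j+1)\varphi)}{(2j+1)\sin\varphi}. \tag{3}
$$

It satisfies $p_j(0)=1$ and $tp_j(t)^2\le(2j+1)^{-2}$ on $[0,1]$.

**Lemma 3.** *Assume* (a)–(c). *Let $0<\gamma<1$, $K=\gamma^{-1}\log\frac1{1-\gamma}$, and $\tau\ge2/\gamma$. Given a random point $a$ with $\mathbb E\,\mathcal E(a)\le h$, a further $N$ independent observations and $j+2$ gradients suffice to obtain*

$$
\mathbb E\,\mathcal E(\hat\theta)\le\frac{\tau/N+2Kh}{2(2j+1)^2}+2KNe^{-\gamma\tau}h.
$$

**Proof.** Put $\hat H=N^{-1}\sum_ix_ix_i^T$ and $B=K\hat H+(\tau/N)I$. Let $\theta_0$ minimize

$$
K\|\theta-a\|_{\hat H}^2+(\tau/N)\|\theta\|^2 .
$$

This function equals its nonnegative minimum plus $\|\theta-\theta_0\|_B^2$. Evaluating it at $\theta^*$ gives

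$$
\mathbb E\|\theta_0-\theta^*\|_B^2\le2Kh+\tau/N.
$$

Let $\hat\theta$ minimize $f$ on $\theta_0+\mathcal K_j+\operatorname{span}\{a-\theta_0\}$. If $H\preceq B$, apply (2) with $p_j$. Otherwise use $\mathcal E(\hat\theta)\le\mathcal E(a)$. Since $a$ is independent of $B$, it remains to show that $\mathbb P(H\not\preceq B)\le2KNe^{-\gamma\tau}$.

For independent bounded symmetric random matrices $X_i$, Tropp [12, Lemma 3.4] proves

$$
\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{X_i}\Big).
$$

By (b), $e^{-\gamma Kxx^T}\preceq I-(1-e^{-\gamma K})xx^T=I-\gamma xx^T$. Hence $\log\mathbb Ee^{-\gamma Kxx^T}\preceq-\gamma H$. Treating $\gamma NH$ as a deterministic summand, we find that $Y=\gamma N(H-K\hat H)$ satisfies $\mathbb E\operatorname{tr}e^Y\le d$. We remove the dimension as in [13]:

$$
\mathbb E\operatorname{tr}(e^Y-I-Y)\le\gamma N(K-1)\operatorname{tr}H\le KN.
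$$

The function $e^u-1-u$ is nonnegative, and it is at least $e^u/2$ for $u\ge2$. The event $H\not\preceq B$ means $\lambda_{\max}(Y)>\gamma\tau$, so Markov's inequality completes the proof. □

**Theorem 1.** *Under* (1),

$$
S_\sigma(n,s)\le\frac{C}{s(n+s)},\qquad R_\sigma(n,s)\le C\,\Psi(n,s).
$$

*If $n\to\infty$, $s/\log n\to\infty$, and $\log s/\log n\to0$, then*

$$
R_\sigma(n,s)\le(1+o(1))\frac{\log n}{8ns^2}.
$$

**Proof.** First ignore the observations. Nesterov's method [3] has error $O(s^{-2})$ in the class (B). For least-square regression, $\operatorname{tr}H\le1$, so fewer than $j$ eigenvalues $\mu_i$ of $H$ exceed $1/j$. Following the trace argument of [14], apply (2) with $B=I$, $\theta_0=0$, and

$$
p(t)=p_j(jt)\prod_{\mu_i>1/j}(1-t/\mu_i).
$$

Thus $2j+1$ gradients give error at most $1/(2j(2j+1)^2)$. Together with $\mathcal E(0)\le1/2$, this proves $R_\sigma\le Cs^{-3}$. The case $s\ge n$ is now settled.

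Let $s<n$. Apply Lemma 2 to $\lfloor n/2\rfloor$ observations, obtaining expected excess risk $h_0\le C/n$. By (1), at least $s'=\lceil s/2\rceil$ gradients remain. Run $s'$ epochs of length $N=\lfloor n/(2s')\rfloor\ge1$, with $\alpha_i=2/(i+3)$ and $\lambda_i=1/(4\alpha_i)$. Since $(1-\alpha_i)/\alpha_i^2\le1/\alpha_{i-1}^2$, the inequalities of Lemma 1 telescope after division by $\alpha_i^2$. They give

$$
h_{s'}\le\alpha_{s'}^2\Big(\frac94h_0+\frac8N\Big)\le\frac C{ns}.
$$

For least-square regression with $s\ge5$, we may instead apply Lemma 3 to the remaining observations, with $j=s'-2$, $\gamma=1/2$, and $\tau=6\log n$. The resulting error is at most $C\log n/(ns^2)+Cn^{-3}$, and the first term dominates. For $s\le4$, the same order of bound follows from $C/(ns)$.

For the last assertion, fix $\varepsilon\in(0,1)$. Apply Lemma 2 to $\lceil\varepsilon n\rceil$ observations. Apply Lemma 3 to the rest, with $\gamma=1-\varepsilon$, $\gamma\tau=(1+\varepsilon)\log n$, and $j=s-O(\log\log n)$. The error is at most

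$$
(1+o(1))\frac{1+\varepsilon}{(1-\varepsilon)^2}\,\frac{\log n}{8ns^2}+O_\varepsilon(n^{-1-\varepsilon}).
$$

The second term is negligible because $s=n^{o(1)}$. Let $\varepsilon\to0$. □

## 3 Lower bounds for least-square regression

To handle randomized algorithms, we hide a chain of vectors behind random rotations. This device is known from matrix-vector lower bounds; see, for example, [15,16]. We prove the version that we need.

**Lemma 4.** *Let $s\ge1$ and $D>2s$. Let $U_1,\dots,U_{s+1}$ be independent Haar orthogonal $D\times D$ matrices. Fix a unit vector $v_0$ and put $v_j=U_jv_{j-1}$. In each of $s$ rounds, an adaptive randomized procedure first obtains one matrix-vector product with every $U_j^T$ simultaneously, and then one with every $U_j$ simultaneously. Its output $z$ satisfies*

$$
\mathbb E\|z-v_{s+1}\|^2\ge1-\frac{2s(2s+1)}{D-2s}.
$$

**Proof.** Condition on the internal randomness, and let $\mathcal F_t$ be the information after $t\le2s$ half-rounds. It specifies $U_j$ on a subspace $A_j^t$ of dimension at most $t$. Put $L_j^t=U_jA_j^t$.

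Given $\mathcal F_t$, the matrices are independent, and $U_j$ is a uniformly distributed isometry from $(A_j^t)^\perp$ onto $(L_j^t)^\perp$. This follows by induction, since the next queries are fixed by the past and each answer reveals at most one more row or column of one such isometry.

Let $m(j,t)$ be the supremum of $\mathbb E\|\Pi_Fv_j\|^2$ over $\mathcal F_t$-measurable subspaces $F$ of dimension at most $2s$. Every such $F$ lies in $L_j^t\oplus F'$, where $F'$ is its projection onto $(L_j^t)^\perp$. Given $\mathcal F_t$ and $U_1,\dots,U_{j-1}$, the component of $v_j$ in $(L_j^t)^\perp$ is rotation invariant and has norm at most one. Therefore

$$
m(j,t)\le\mathbb E\|\Pi_{L_j^t}v_j\|^2+\eta,\qquad\eta=\frac{2s}{D-2s}.
$$

For odd $t$, the space $L_j^t$ is $\mathcal F_{t-1}$-measurable, so $m(j,t)\le m(j,t-1)+\eta$. For even $t>0$, the space $A_j^t$ is $\mathcal F_{t-1}$-measurable and $\|\Pi_{L_j^t}v_j\|=\|\Pi_{A_j^t}v_{j-1}\|$. In this case $m(j,t)\le m(j-1,t-1)+\eta$.

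Since $m(1,0)\le\eta$, we obtain $m(s+1,2s)\le(2s+1)\eta$. Finally, $\|z-v_{s+1}\|^2\ge1-\|\Pi_{\operatorname{span}\{z\}}v_{s+1}\|^2$. □

The next theorem is the main lower bound.

**Theorem 2.** *Let $n,s\ge1$, $0<\varepsilon\le1/10$, $0<T<n$, and $k=s+1+\lceil T/2\rceil$. Then*

$$
S_0(n,s)\ge\frac{(1-3\varepsilon)\,T}{2n(2s+T+3)^2}. \tag{4}
$$

*The same bound holds for $R_0(n,s)$ if*

$$
6k^3T\le\varepsilon^3n(1-T/n)^n. \tag{5}
$$

**Proof.** *Step 1: the spectrum.* For $l=1,\dots,k$, define

$$
t_l=T\sin^2\frac{(2l-1)\pi}{2(2k-1)},\qquad\kappa_l=\prod_{j\ne l}\frac{t_j}{t_j-t_l},\qquad Z=\frac{2k-1}{\sqrt T}.
$$

Then $0<t_1<\dots<t_k=T$, and $\kappa_l$ has sign $(-1)^{l-1}$. Lagrange interpolation gives $p(0)=\sum_l\kappa_lp(t_l)$ whenever $\deg p<k$. By (3), $p_{k-1}(t_l/T)=(-1)^{l-1}/(Z\sqrt{t_l})$. Hence the positive weights

$$
w_l=\frac{|\kappa_l|}{Z\sqrt{t_l}}
$$

sum to one. So far this is the classical Chebyshev construction of a hard quadratic [4].

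Now put

$$
\rho_l=(1-t_l/n)^n,\qquad c_l=\kappa_l(1-t_l/T)^{\lceil T/2\rceil}.
$$

Interpolating the polynomials $t^j(1-t/T)^{\lceil T/2\rceil}$ for $0\le j\le s$ yields

$$
\sum_lc_l=1,\qquad\sum_lc_lt_l^j=0\quad(1\le j\le s). \tag{6}
$$

Since $(1-t/u)^u$ increases with $u\ge t$, we have $c_l^2\le\kappa_l^2\rho_l$. Consequently,

$$
\sum_l\frac{c_l^2}{\rho_lw_lt_l}\le\sum_l\frac{\kappa_l^2}{w_lt_l}=Z^2. \tag{7}
$$

*Step 2: the distribution.* Let $D=\lceil k^2/\varepsilon^3\rceil$ and $r=\lceil2D/\rho_k\rceil$. Denote the standard basis of $\mathbb R^{kr}$ by $u_{l,i}$, where $l\le k$ and $i\le r$. For an orthogonal matrix $O$, put

$$
\vartheta=\sum_{l,i}\sqrt{w_l/r}\;u_{l,i},\qquad\theta^*=O\vartheta.
$$

Both are unit vectors. An observation draws a random set $A$ of indices that contains $(l,i)$ with probability $t_l/n$. Its loss is

$$
\ell(\theta)=\frac12\sum_{(l,i)\in A}\Big(\langle Ou_{l,i},\theta\rangle-\sqrt{w_l/r}\Big)^2 .
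$$

For the bound on $S_0$, include the indices independently. The Hessian of $\ell$ is an orthogonal projection and $\nabla\ell(\theta^*)=0$, so (B) holds with $\sigma=0$.

For the bound on $R_0$, note that $r\le6k^2/(\varepsilon^3\rho_k)$. By (5), the inclusion probabilities sum to at most $krT/n\le1$. We can therefore make the inclusions mutually exclusive. The observation is then $(x,y)=(Ou_{l,i},\sqrt{w_l/r})$ or $(0,0)$, and (a)–(c) hold with $\sigma=0$.

In both cases, with $L$ defined by $Lu_{l,i}=t_lu_{l,i}$,

$$
\mathcal E(\theta)=\frac1{2n}\|O^T\theta-\vartheta\|_L^2 . \tag{8}
$$

It suffices to bound the average risk when $O$ is Haar distributed.

*Step 3: the unseen directions.* Let $N_l$ count the indices $(l,i)$ that occur in none of the $n$ drawn sets. Then $\mathbb EN_l=r\rho_l\ge2D$. The indicators in this count are independent or negatively correlated, so $\operatorname{Var}N_l\le\mathbb EN_l$. By Chebyshev's inequality, the event

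$$
N_l\ge(1-\varepsilon)r\rho_l\ge D\quad\text{for all }l \tag{9}
$$

has probability at least $1-k/(2\varepsilon^2D)\ge1-\varepsilon$.

Condition on drawn sets satisfying (9). They are independent of $O$. The part of $\vartheta$ on the unseen indices of group $l$ has norm $\omega_l$, where

$$
\omega_l^2=w_lN_l/r\ge(1-\varepsilon)\rho_lw_l. \tag{10}
$$

Fix a unit vector $v_0\in\mathbb R^D$. Choose an isometry $J_l$ from $\mathbb R^D$ into the span of these unseen basis vectors, such that this part of $\vartheta$ equals $\omega_lJ_lv_0$.

Let $\Lambda=\operatorname{diag}(t_1,\dots,t_k)$ and $\omega=(\omega_1,\dots,\omega_k)^T$. The vectors $\Lambda\omega,\dots,\Lambda^k\omega$ are linearly independent. Orthonormalize them in this order to obtain $q_1,\dots,q_k$. Then $\Lambda\omega$ is parallel to $q_1$, and $\langle q_i,\Lambda q_j\rangle=0$ for $|i-j|>1$.

The maps $M_i=\sum_lq_i(l)J_l$ are isometries with mutually orthogonal ranges. These ranges span $F=\bigoplus_l\operatorname{range}J_l$. The space $F$ is invariant under $L$ and orthogonal to every sampled basis vector.

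*Step 4: reduction to Lemma 4.* Take $U_1,\dots,U_{s+1}$ as in Lemma 4, put $U_i=I$ for $i>s+1$, and let $W_i=U_i\cdots U_1$. Define an orthogonal matrix $V$ by

$$
VM_i=M_iW_i\quad(1\le i\le k),\qquad V=I\ \text{ on }F^\perp .
$$

By invariance of Haar measure, we may write $O=O'V$, where $O'$ is Haar distributed and independent of the $U_i$. Every sampled index satisfies $Ou_{l,i}=O'u_{l,i}$. The observations are therefore determined by $O'$ and the drawn sets. We reveal both to the algorithm, which tells it nothing about the $U_i$.

For a point $\theta$, put $\psi_i=M_i^TO'^T\theta$. Splitting (8) along $F\oplus F^\perp$ gives $2n\mathcal E(\theta)=Q+Q'$. Here $Q'\ge0$ does not involve the $U_i$, and

$$
Q=\sum_lt_l\Big\|\sum_iq_i(l)W_i^T\psi_i-\omega_lv_0\Big\|^2. \tag{11}
$$

Since $W_iW_{i-1}^T=U_i$, expansion gives

$$
\begin{aligned}
Q={}&\sum_i\langle q_i,\Lambda q_i\rangle\|\psi_i\|^2+2\sum_{i\ge2}\langle q_i,\Lambda q_{i-1}\rangle\langle\psi_i,U_i\psi_{i-1}\rangle\\
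&-2\langle q_1,\Lambda\omega\rangle\langle\psi_1,U_1v_0\rangle+\langle\omega,\Lambda\omega\rangle .
\end{aligned}
$$

Thus $\nabla f(\theta)$ can be computed from the products $U_i^T\psi_i$ and $U_i\psi_{i-1}$, where $\psi_0=v_0$. Each exact gradient costs one round of Lemma 4.

*Step 5: the error.* Now let the $\psi_i$ correspond to the output $\hat\theta$, and put $\nu_l=c_l/\omega_l$. By (6), $\langle\nu,\omega\rangle=1$ and $\nu\perp q_1,\dots,q_s$. The algorithm can compute

$$
z=\sum_{i>s}\langle\nu,q_i\rangle\psi_i.
$$

Because $W_i=W_{s+1}$ for $i>s$,

$$
\sum_l\nu_l\Big(\sum_iq_i(l)W_i^T\psi_i-\omega_lv_0\Big)=W_{s+1}^T(z-v_{s+1}).
$$

The Cauchy–Schwarz inequality, together with (7), (10), and (11), gives

$$
\|z-v_{s+1}\|^2\le Q\sum_l\frac{c_l^2}{\omega_l^2t_l}\le\frac{Z^2}{1-\varepsilon}\,2n\,\mathcal E(\hat\theta).
$$

By Lemma 4, the left side has conditional expectation at least $1-8k^2/D\ge1-\varepsilon$. Including the probability of (9), we obtain

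$$
\mathbb E\,\mathcal E(\hat\theta)\ge\frac{(1-\varepsilon)^3\,T}{2n(2k-1)^2}.
$$

Since $2k-1\le2s+T+3$, both assertions follow. □

For large $s$, condition (5) is too restrictive, and we use a problem of dimension $O(s)$. The use of Wishart Schur complements in the next proof is due to Braverman, Hazan, Simchowitz, and Woodworth [17].

**Theorem 3.** *For all $n\ge0$ and $s\ge1$,*

$$
R_0(n,s)\ge\frac{c}{(n+s)s^2}.
$$

**Proof.** Put $D=100(s+1)$, $p=1/(100(n+D))$, and $a=1/(10\sqrt D)$. Let $b_1,\dots,b_D$ be independent standard Gaussian vectors in $\mathbb R^D$, and let $u$ be the first basis vector. Give probability $p$ to the observation $(u,a)$ and to each observation $(b_i/(2\sqrt D),0)$ with $i<D$. Put the remaining mass at $(0,0)$.

Let $w$ be a unit null vector of $W=\sum_{i<D}b_ib_i^T$. The data are noiseless, with $\theta^*=aw/w_1$, and

$$
\mathcal E(\theta)=\frac p2\Big(\frac{\theta^TW\theta}{4D}+(\theta_1-a)^2\Big).
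$$

The line spanned by $w$ is uniformly distributed, so $\mathbb P(|w_1|<a)\le0.1$. Also $\mathbb P(\max_i\|b_i\|>2\sqrt D)\le De^{-D/2}$. Hence (a)–(c) hold with probability at least $0.89$.

If $\mathcal E(\hat\theta)\le pa^2/(3200D)$, then $\hat\theta_1\ge a/2$ and $\hat\theta^TW\hat\theta\le a^2/400$. In particular,

$$
\hat\theta_1\ne0\quad\text{and}\quad\hat\theta^TW\hat\theta\le\hat\theta_1^2/100. \tag{12}
$$

Running the algorithm and checking (12) takes $s+1$ products with $W$.

Consider a second experiment with the same observations, in which $W$ is replaced by $W'=W+b_Db_D^T$ both in the gradients and in (12). The minimum of $\theta^TW'\theta$ subject to $\theta_1=1$ is the squared distance from one column of a square Gaussian matrix to the span of the others. It has law $\chi_1^2$. Thus (12) has probability at most $0.08$ in the second experiment.

To compare the experiments, condition on the sampled indices and vectors. By Markov's inequality, with probability at least $0.9$, at most $D/10$ of the $b_i$ were sampled. The unknown part of the matrix is then Wishart with $m\ge0.9D-1$ degrees of freedom in the first experiment, and $m+1$ in the second.

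Let $G$ be a standard Gaussian $m\times D$ matrix, let $v$ be a unit vector, and put $g=Gv$. Then

$$
G^TGv=\|g\|^2v+\|g\|\zeta,
$$

where $\zeta$ is standard Gaussian on $v^\perp$ and independent of $g$. The part of $G^TG$ that remains unknown is $G^T(I-gg^T/\|g\|^2)G$. It is Wishart on $v^\perp$ with $m-1$ degrees of freedom, independently of $(\|g\|,\zeta)$.

We may take the adaptive queries to be orthonormal and repeat this decomposition. The two experiments then differ only in using $\chi^2_{m-j}$ or $\chi^2_{m+1-j}$ variables for $j=0,\dots,s$. Taylor's formula gives

$$
\mathrm{KL}(\chi_b^2\,\|\,\chi_{b+1}^2)\le\tfrac18(\log\Gamma)''(b/2)\le\frac1{2b}\qquad(b\ge2).
$$

Since $m-s\ge D/2$, the total divergence is at most $(s+1)/D=0.01$. By Pinsker's inequality, the conditional total variation distance is at most $0.08$.

In the first experiment, (12) therefore has probability at most $0.08+0.08+0.1=0.26$. With probability greater than $1/2$, the problem satisfies (a)–(c) and $\mathcal E(\hat\theta)>pa^2/(3200D)$. This proves the theorem. □

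Particular choices of $T$ now give the main result.

**Corollary 1.** *Assume* (1).

(i) *If $s\le n^{1/4}$ or $s\ge n$, then*

$$
R_\sigma(n,s)\asymp\min\left\{\frac1{ns},\ \frac{\log n}{ns^2},\ \frac1{s^3}\right\}.
$$

*For the remaining $s$, we have $c\,\Psi(n,s)/\log n\le R_\sigma(n,s)\le C\,\Psi(n,s)$.*

(ii) *If $n\to\infty$, $s/\log n\to\infty$, and $\log s/\log n\to0$, then*

$$
R_\sigma(n,s)=(1+o(1))\frac{\log n}{8ns^2}.
$$

(iii) *For every $n$ and $s$ satisfying* (1),

$$
S_\sigma(n,s)\asymp\frac1{s(n+s)}.
$$

**Proof.** Theorem 1 gives all the upper bounds.

Theorem 3 gives the lower bound $c\Psi/\log n$ for every $s$, and $c\Psi$ when $s\ge n$ or $n$ is bounded. For $s\le n^{1/4}$, apply Theorem 2 with $\varepsilon=1/10$ and $T=\min\{s,\frac15\log n\}$. Since $k\le3s$, the left side of (5) is $O(n^{3/4}\log n)$, while the right side is at least $cn^{4/5}$. Thus (5) holds for large $n$, and (i) follows.

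For (ii), fix $\varepsilon$ and take $T=(1-\varepsilon)\log n$. The left side of (5) is $n^{o(1)}$, and the right side is $(1+o(1))\varepsilon^3n^\varepsilon$. Since $T=o(s)$, Theorem 2 gives the lower bound

$$
(1-3\varepsilon)(1-\varepsilon)(1+o(1))\frac{\log n}{8ns^2}.
$$

Let $\varepsilon\to0$.

For (iii), use (4) with $\varepsilon=1/10$ and $T=\min\{s,n/2\}$. □

**Corollary 2.** *If* (b) *is weakened to $\mathbb E\|x\|^2\le1$, then the minimax risk for least-square regression has order $s^{-3}$ for all $n,s\ge1$.*

**Proof.** The upper bound $Cs^{-3}$ in Theorem 1 used only $\operatorname{tr}H\le1$ and $\|\theta^*\|\le1$.

For the lower bound, feed a given algorithm $n$ observations equal to $(0,0)$. This defines a $(0,s)$-algorithm, which by Theorem 3 has risk at least $cs^{-3}$ on some noiseless distribution. Replace each observation $(x,y)$ of that distribution by $\sqrt{2n}\,(x,y)$ with probability $1/(2n)$, and by $(0,0)$ otherwise. This leaves $f$ and $\mathbb E\|x\|^2$ unchanged, and the residuals remain zero. With probability at least $1/2$, all $n$ observations equal $(0,0)$. □

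## 4 Comparisons with related work

The orders of our upper bounds come from known techniques. The contributions of this article are the lower bounds for algorithms that use both sources of information, and the exact constant in Corollary 1(ii).

### 4.1 Comparison with the work of Zha, Zhang, and Cheng

The least-square method of [11] has the budget $s=n$. For this budget the optimal order is $n^{-3}$, rather than $1/n$. Under the moment assumption of [11], Corollary 2 shows that no number of observations improves the worst-case order given by the gradients alone. With bounded covariates, observations do improve the order when $s=o(n/\log n)$.

That method also uses the residuals at $\theta^*$, which are ordinarily unavailable. All residuals vanish in our hard problems, so the lower bounds remain valid if they are supplied.

### 4.2 Comparison with mixed optimization and variance reduction

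Mahdavi and Jin [5] introduced the model of fully revealed sampled losses combined with exact gradients. They asked whether their rate $O(1/n)$ is optimal with $O(\log n)$ gradients. The guarantee of Song, Jiang, and Ma [8], with $n/s$ samples per epoch, improves it to $O(1/(ns))$. Corollary 1(iii) shows that, in the population form of the model, this order is optimal for all $2\lceil\log_2\log_2n\rceil\le s\le n$, however the samples are reused. For $s\asymp\log n$, the optimal order is $1/(n\log n)$, already for least-square regression.

The finite-sum lower bound of Woodworth and Srebro [18] has order $1/(ns^2)$ after $s$ passes over $n$ components. It concerns gradient and proximal queries, and does not allow the sampled functions to be revealed in full. Their later work [19] uses unseen coordinates to prove an $\Omega(1/n)$ bound for noiseless regression without exact gradients. Theorem 2 also uses unseen coordinates, but shows that they remain hard after exact gradient queries, each of which involves all of them.

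### 4.3 Comparison with preconditioning and matrix-vector lower bounds

For quadratic losses, Hendrikx et al. [10] showed that a regularization of order $1/n$, multiplied by a logarithm, makes the empirical Hessian an effective preconditioner. The logarithm comes from matrix concentration. Corollary 1(ii) shows that, in our dimension-free setting, no algorithm can remove it, and identifies its coefficient.

The lower bounds in [15–17] cover randomized algorithms that access a matrix through products with vectors. They do not give the algorithm a sample whose covariance is that matrix. Inequality (7) and the coupling in Step 4 of Theorem 2 account for this additional information.

## 5 Conclusion

We have measured what observations contribute to least-square regression when exact gradients are available. After the start-up phase, variance reduction is optimal in order up to $s\asymp\log n$. For $\log n\ll s\le n^{o(1)}$, preconditioning with the sample attains the exact asymptotic risk $\log n/(8ns^2)$. Once $s\ge n$, the observations no longer improve the order $s^{-3}$. General smooth convex losses have no transition at $\log n$, and their optimal order remains $1/(ns)$ up to $s=n$.

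Our least-square bounds still differ by a factor of at most $\log n$ when $n^{1/4}<s<n$. Logistic regression with covariates and minimizer in the unit ball is covered by the upper bound for the class (B), but we have not proved a lower bound for that loss.
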